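# QMC Sampling by Recursive Bisection: Error Rates for Empirical Datasets with a Smooth Positive Density

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper analyses the recursive bisection method of Xie, Giles and He, which uses a scrambled net to select $n$ equally weighted points from a dataset of size $N$. We consider iid data in dimension $d\ge2$ with a positive $C^d$ density on the unit cube, and a $C^d$ integrand. The mean square selection error is then $O(n^{-3}(\log n)^{d-1}+n^{-1}N^{-2/d})$, with an extra factor $\log(2N/n)$ in the second term when $d=2$. An example shows that this order is sharp for the method when $n\le N/2$. Under these smoothness assumptions it improves on the rate $n^{-1-2/d}$ known for Hilbert curve sorting. We also give a variant with a smaller second term for $d\ge3$, and extend the first bound, up to logarithms, to Markov chains with a spectral gap.

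## 1 Introduction

Let $X_1,\dots,X_N$ be samples of a $d$-dimensional random variable $X$. The natural estimate of $\mu=\mathbb E[f(X)]$ is

$$\hat\mu_N=\frac1N\sum_{i=1}^Nf(X_i),$$

and for iid samples its mean square error (MSE) is of order $1/N$. When $f$ is expensive, one would rather average it over $n\ll N$ of the samples, chosen without evaluating $f$. Call this average $\hat\mu_n$. We require it to be unbiased for $\hat\mu_N$ given the data, and we ask how small the mean square selection error $\mathbb E[(\hat\mu_n-\hat\mu_N)^2]$ is.

Xie, Giles and He [18], motivated by a medical decision model with several MCMC datasets of dimension 2 or 3, proposed two quasi-Monte Carlo (QMC) methods. The first bisects the dataset recursively and lets the digits of a $d$-dimensional QMC point choose the halves. The second sorts the data along a Hilbert curve. For Lipschitz $f$ and a density bounded below on a box, they proved the rate $n^{-3}$ for bisection when $d=1$ (their Theorem 1), and $n^{-1-2/d}$ for the Hilbert curve when $d\ge2$ (their Theorem 2). They left the analysis of bisection for $d>1$ open.

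Li et al. [12] obtained the rate $n^{-1-2/d}$ for arbitrary weighted points in the cube, and showed that no other ordering improves it for stratified resampling of Lipschitz functions. Kernel thinning [7] and methods from discrepancy theory [3, 8] give squared errors of order $n^{-2}$, up to logarithms, for their respective function classes. Rules with unequal weights can be more accurate [9], but are outside the present setting.

We settle the open case for smooth problems. If the data are iid with a positive $C^d$ density on $[0,1]^d$ and $f\in C^d$, then the unmodified bisection method satisfies

$$\mathbb E[(\hat\mu_n-\hat\mu_N)^2]=O\Big(\frac{(\log n)^{d-1}}{n^3}+\delta(n,N)\Big),\qquad
\delta(n,N)=\begin{cases}\dfrac{\log(2N/n)}{nN},&d=2,\\[2mm] n^{-1}N^{-2/d},&d\ge3.\end{cases}\tag{1}$$

In dimensions 2 and 3, about $N^{1/3}$ points therefore retain the accuracy of the whole dataset, whereas the equal-weight bounds above require $N^{1/2}$ or more. The gain uses more smoothness than is assumed in [18], and we claim no better rate for functions which are only Lipschitz.

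The main new step concerns bisection at the exact medians of the density. The resulting map is in general discontinuous, but we show that its mixed differences with respect to binary digits are as small as those of a smooth map. Other ingredients have precedents. The partition is a $k$-d tree, and the same sort has been studied empirically in array-RQMC [11]. Exact median partitions and the consistency of their empirical versions appear in [19]. Basu and Owen [4] map scrambled nets through recursive equal-volume splits. Summing random displacements over scales goes back to Ajtai, Komlós and Tusnády [1], and our treatment of earlier split points is like that of Bazzani and Dasgupta [5].

Section 2 proves (1), a version for lower smoothness, and a matching lower bound. Section 3 reduces the second term for $d\ge3$ by vector balancing. Section 4 treats MCMC datasets, and Section 5 concludes. Auxiliary lemmas are proved in the Appendix.

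## 2 QMC Sampling by Recursive Bisection

Throughout, $d\ge2$ and $1\le r\le d$ are integers. The distribution $P$ has a density $q\in C^r([0,1]^d)$ with $q\ge q_{\min}>0$. Other bounded boxes are covered by rescaling the coordinates. The norm $\|\cdot\|_{C^r}$ is the largest supremum of a partial derivative of order at most $r$.

We take $N=2^M$ and $n=2^m$ with $\max(t,1)\le m\le M$, where $t$ is the quality parameter of the net. The notation $A\lesssim B$ means $A\le CB$, with $C$ depending only on $d$, $t$, $q_{\min}$ and an upper bound for $\|q\|_{C^r}$. In proofs of upper bounds we normalise $\|f\|_{C^r}\le1$.

### 2.1 Bisection of the Dataset

Identify $u\in[0,1)^d$ with its interleaved digits $\omega=(\omega_1,\omega_2,\dots)$, where $\omega_{(k-1)d+j}$ is the $k$th binary digit of $u_j$. Step $\ell$ has the direction $j\in\{1,\dots,d\}$ with $j\equiv\ell\pmod d$. Let $\kappa_j(\ell)$ be the number of the first $\ell$ steps which have direction $j$, and put

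$$h_\ell=2^{-\ell/d},\qquad K_\ell=N2^{-\ell}.$$

Start from the whole dataset $\mathcal X$. At step $\ell$, sort the current points by their $j$th coordinate, breaking ties by index. Keep the lower half if $\omega_\ell=0$ and the upper half otherwise. The $K_\ell$ remaining points form a *node* of level $\ell$. After $M$ steps one point remains, and we call it $\tau(u)$. This is the mapping of [18].

Each node lies in a closed box $\hat B_\ell=\hat B_\ell(\omega)$. We set $\hat B_0=[0,1]^d$, cut $\hat B_{\ell-1}$ at the largest $j$th coordinate in the lower half, and keep the side given by $\omega_\ell$. For a box $B$, let $w(B)$ be its longest side. We identify $B$ with the vector of its $2d$ endpoints, and write $|\cdot|$ for the maximum norm of points and boxes.

### 2.2 Mapping of Scrambled Nets

Let $U_1,\dots,U_n$ be a $(t,m,d)$-net in base 2 with nested uniform scrambling, independent of the data. The estimate is

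$$\hat\mu_n^{\rm I}=\frac1n\sum_{i=1}^nf(\tau(U_i)).$$

For $g\in L^2([0,1)^d)$, let $V(g)$ be the variance of $n^{-1}\sum_ig(U_i)$. Since $\tau(U_i)$ is uniform on the dataset, $\hat\mu_n^{\rm I}$ has conditional mean $\hat\mu_N$, and

$$\mathbb E[(\hat\mu_n^{\rm I}-\hat\mu_N)^2\mid\mathcal X]=V(f\circ\tau).$$

For $k\in\mathbb N_0^d$, put $|k|=k_1+\dots+k_d$ and let $D_k$ be the tensor Haar projection. Its $j$th factor is conditional expectation given the first $k_j$ digits of $u_j$, minus that given the first $k_j-1$ digits. For $k_j=0$ the factor is integration over $u_j$. Owen [13, 14] proved that

$$V(g)=\frac1n\sum_{|k|>m-t}\Gamma_k\|D_kg\|_2^2,\qquad0\le\Gamma_k\le2^t3^d,\tag{2}$$

where $\Gamma_k$ depends only on the net. In particular,

$$V(g)\lesssim V(g')+n^{-1}\|g-g'\|_2^2.\tag{3}$$

Let $E_\ell$ be conditional expectation given $\omega_1,\dots,\omega_\ell$. It is the sum of the $D_k$ with $k_j\le\kappa_j(\ell)$ for all $j$, so (2) also gives

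$$V(E_{m-t}g)=0,\qquad V(E_\ell g)\le V(g),\qquad V(g)=\sum_{\ell\ge0}V(E_{\ell+1}g-E_\ell g).\tag{4}$$

Define the digit difference $\Delta_\ell g=g|_{\omega_\ell=1}-g|_{\omega_\ell=0}$. For a finite set $S$ of steps, put $\Delta_S=\prod_{\ell\in S}\Delta_\ell$ and $h_S=\prod_{\ell\in S}h_\ell$. Then

$$\|D_kg\|_2\le\|\Delta_Sg\|_2\qquad\text{if }S\subseteq\{(k_j-1)d+j:k_j\ge1\}.\tag{5}$$

Indeed, for $\ell\in S$, subtracting from $g$ its average over $\omega_\ell$ leaves $D_kg$ unchanged and replaces $g$ by $(\omega_\ell-\frac12)\Delta_\ell g$.

### 2.3 Error Analysis for Exact Medians

It is helpful to begin with the idealised case in which every box is cut into two parts of equal $P$-mass. Denote these boxes by $B_\ell(\omega)$. Lemma 1 in the Appendix gives $w(B_\ell)\lesssim h_\ell$, so they shrink to a point $T(u)$. The boxes of level $\ell$ have mass $2^{-\ell}$ and overlap only in null sets. By passing to the limit in Riemann sums, $T$ maps the uniform distribution to $P$, and $E_\ell(f\circ T)$ is the $P$-average of $f$ over $B_\ell$.

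For $q\equiv1$ the map $T$ is the identity, and the usual scrambled net rate applies. The next result shows that the rate survives for general $q$. Put

$$\varepsilon_r(n)=\begin{cases}n^{-1-2r/d},&r<d,\\ n^{-3}(\log n)^{d-1},&r=d.\end{cases}$$

**Theorem 1.** *Let $f,q\in C^r([0,1]^d)$ with $q\ge q_{\min}>0$. Then*

$$\|\Delta_S(f\circ T)\|_\infty\lesssim\|f\|_{C^r}\,h_S\qquad\text{for }1\le|S|\le r,\tag{6}$$

*and $V(f\circ T)\lesssim\|f\|_{C^r}^2\,\varepsilon_r(n)$.*

*Proof.* Write $B_\ell=\prod_j[a_j,a_j+w_j]$ and describe it by $Z_\ell=(a,W)$, where $W_j=2^{\kappa_j(\ell)}w_j$. By Lemma 1, $W_j\le e^\lambda$ for a constant $\lambda$. By Lemma 2, the relative position of the median in direction $j$ is $\theta_j=\frac12+w_j\eta_j(a,w)$, with $\eta_j$ bounded in $C^{r-1}$.

If step $\ell$ has direction $j$, put $\gamma=2^{-\kappa_j(\ell-1)}\le2h_\ell$. The step changes only two components:

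$$a_j\mapsto a_j+\gamma\,\omega_\ell W_j\theta_j,\qquad W_j\mapsto W_j+2\gamma(1-2\omega_\ell)W_j^2\eta_j.$$

Hence

$$Z_\ell=Z_{\ell-1}+h_\ell\Phi_\ell(\omega_\ell,Z_{\ell-1}).\tag{7}$$

The maps $\Phi_\ell(0,\cdot)$ and $\Phi_\ell(1,\cdot)$ are bounded in $C^{r-1}$, uniformly in $\ell$, on the convex set of those $(a,W)$ with all $W_j\le e^\lambda$ which describe a box in the cube at level $\ell-1$.

We claim that

$$\sup_\ell\|\Delta_SZ_\ell\|_\infty\lesssim h_S\qquad\text{for }1\le|S|\le r-1.\tag{8}$$

Use induction on $|S|$, and put $s=\max S$ and $S'=S\setminus\{s\}$. For $\ell<s$ the difference vanishes. For $\ell=s$ it is

$$h_s\,\Delta_{S'}\big[\Phi_s(1,Z_{s-1})-\Phi_s(0,Z_{s-1})\big].$$

This is $O(h_S)$, by boundedness if $S'$ is empty, and otherwise by the induction hypothesis and the chain rule of Lemma 3. For $\ell>s$, apply Lemma 3 to (7). Every partition of $S$ with at least two blocks is covered by the induction hypothesis, so

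$$\|\Delta_SZ_\ell\|_\infty\le(1+Ch_\ell)\|\Delta_SZ_{\ell-1}\|_\infty+Ch_\ell h_S.$$

Since $\sum_\ell h_\ell<\infty$, this proves (8).

Now let $1\le|S|\le r$, with $s$ and $S'$ as before. The point $T$ is the $a$-component of

$$Z_{s-1}+\sum_{\ell\ge s}h_\ell\Phi_\ell(\omega_\ell,Z_{\ell-1}),$$

and $Z_{s-1}$ does not depend on $\omega_s$. By (8) and Lemma 3,

$$\|\Delta_ST\|_\infty\le2\sum_{\ell\ge s}h_\ell\|\Delta_{S'}\Phi_\ell(\omega_\ell,Z_{\ell-1})\|_\infty\lesssim h_sh_{S'}=h_S.$$

Applying Lemma 3 to $f\circ T$ gives (6).

For $k\ne0$, order its entries as $k_{(1)}\ge\dots\ge k_{(d)}$. In (5), let $S$ correspond to the nonzero entries among the $r$ largest. Since $h_{(k_j-1)d+j}\le2^{1-k_j}$,

$$\|D_k(f\circ T)\|_2^2\lesssim4^{-(k_{(1)}+\dots+k_{(r)})}.$$

For $r=d$, the sum over $|k|>m-t$ is $O(m^{d-1}4^{-m})$. For $r<d$,

$$d\sum_{i\le r}k_{(i)}-r|k|=\sum_{i\le r<i'}(k_{(i)}-k_{(i')})\ge k_{(1)}-k_{(d)}.$$

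At most $(2p+1)^{d-1}$ vectors have a given $|k|$ and $k_{(1)}-k_{(d)}=p$. The sum is therefore $O(4^{-rm/d})$. In both cases (2) completes the proof. □

### 2.4 Error Analysis for iid Datasets

To compare $\tau$ with $T$ we use intermediate maps. For $0\le s\le M$ and $\ell\ge s$, let $B^{(s)}_\ell$ be the box obtained with empirical cuts in the first $s$ steps and exact medians afterwards. Let $T^{(s)}$ be its limit point, so that $T^{(0)}=T$. Lemma 1 gives $w(B_\ell^{(s)})\lesssim h_{\ell-s}\,w(\hat B_s)$.

Write $\|\cdot\|_{L^p}$ for moments over the dataset, with $\omega$ fixed. For iid data, Lemma 5 shows that, uniformly in $\omega$ and in $\ell,s\le M$,

$$\|w(\hat B_\ell)\|_{L^4}\lesssim h_\ell,\tag{9}$$

$$\|\hat B_\ell-B_\ell\|_{L^4}\lesssim h_\ell K_\ell^{-1/2}\qquad(d\ge3),\tag{10}$$

$$\|\hat B_M-B_M^{(s)}\|_{L^2}^2\lesssim(M-s+1)/N\qquad(d=2).\tag{11}$$

These estimates lead to our main result.

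**Theorem 2.** *Suppose that the $X_i$ are iid with density $q\ge q_{\min}>0$ on $[0,1]^d$, where $d\ge2$. If $f,q\in C^r([0,1]^d)$ for an integer $1\le r\le d$, then*

$$\mathbb E[(\hat\mu_n^{\rm I}-\hat\mu_N)^2]\lesssim\|f\|_{C^r}^2\big(\varepsilon_r(n)+\delta(n,N)\big),$$

*with $\delta$ defined in (1).*

*Proof.* Since $\tau\in\hat B_M$ and $T^{(s)}\in B_M^{(s)}$,

$$|\tau-T^{(s)}|\le w(\hat B_M)+|\hat B_M-B^{(s)}_M|+w(B_M^{(s)}).$$

By (9)–(11),

$$\mathbb E|\tau-T|^2\lesssim N^{-2/d}\quad(d\ge3),\qquad\mathbb E|\tau-T^{(s)}|^2\lesssim\frac{M-s+1}N\quad(d=2).\tag{12}$$

For $d\ge3$ the result follows from (3), (12) and Theorem 1.

For $d=2$ and $r=1$, use (3) with $g=f\circ\tau$ and $g'=E_{m-t}g$. Then $V(g')=0$ and $|g-g'|\lesssim w(\hat B_{m-t})$, so (9) gives the bound $O(n^{-2})$.

Finally let $d=r=2$. Choose $s$ to be the largest even integer not exceeding $\max(0,2m-M-t)$. Then $s\le m-t$ and $M-s\le2(M-m)+t+1$. By (3) and (12),

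$$\mathbb E\,V(f\circ\tau)\lesssim\mathbb E\,V(f\circ T^{(s)})+\delta(n,N).$$

If $s=0$, Theorem 1 finishes the proof.

If $s>0$, fix the data and the first $s$ digits, and rescale $\hat B_s$ to the unit square. Because $s$ is even, $T^{(s)}$ becomes the exact median map of the rescaled conditional density, driven by $\omega_{s+1},\omega_{s+2},\dots$. That density is at least $q_{\min}/\|q\|_\infty$ and has $C^2$ norm at most $\|q\|_{C^2}/q_{\min}$. After subtraction of a constant, the rescaled integrand has $C^2$ norm $O(w(\hat B_s))$.

If $|k|>m-t$, at least one $k_j$ exceeds $s/2$. Apply (5) and (6) to the digits corresponding to these entries, and then use (9). This yields

$$\mathbb E\|D_k(f\circ T^{(s)})\|_2^2\lesssim2^{-s}\,4^{-(k_1-s/2)_+-(k_2-s/2)_+}.$$

The sum of the right-hand side over $|k|=\nu>s$ is $O(2^{-s}(\nu-s)4^{-(\nu-s)})$, because the terms with some $k_j<s/2$ decay geometrically. Summing over $\nu>m-t$ and using $s\le2m-M$, we obtain

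$$\mathbb E\,V(f\circ T^{(s)})\lesssim\frac{(m-s+1)2^{s-2m}}n\lesssim\frac{M-m+1}{nN}\lesssim\delta(n,N).\qquad\square$$

The bound is always $O(n^{-1-2/d})$. For $r\ge2$ it is $o(n^{-1-2/d})$ whenever $n\to\infty$ and $N/n\to\infty$.

By conditional unbiasedness, the MSE of $\hat\mu_n^{\rm I}$ is the mean square selection error plus $\operatorname{Var}(f(X))/N$. For $r=d$, an MSE of $O(1/N)$ is therefore reached at a sample size

$$n^*=\begin{cases}O\big(N^{1/3}(\log N)^{(d-1)/3}\big),&d=2,3,\\ O(N^{1-2/d}),&d\ge4.\end{cases}\tag{13}$$

The corresponding size in [18] is $O(N^{d/(d+2)})$.

The exponent $1/3$ persists when several low-dimensional datasets are combined, as in the application behind [18].

**Corollary 1.** *Take $\nu$ independent iid datasets of size $N$, with dimensions $d_i\in\{2,3\}$, laws $P_i$ and bisection maps $\tau_i$. Put $d=\sum_id_i$. Suppose each $P_i$ has a positive $C^d$ density on its unit cube, and let $f\in C^d([0,1]^d)$. Apply $(\tau_1,\dots,\tau_\nu)$ to consecutive coordinate blocks of one scrambled $(t,m,d)$-net. The resulting estimate of $\int f\,dP_1\cdots dP_\nu$ has MSE*

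$$O\big(n^{-3}(\log n)^{d-1}+n^{-1}N^{-2/3}+N^{-1}\big).$$

*Proof.* For the product density, a median in one block depends only on that block's box. Its exact median map is thus $(T_1,\dots,T_\nu)$, to which Theorem 1 applies. By (12), $\mathbb E|\tau_i-T_i|^2=O(N^{-2/3})$, and (3) gives the first two terms. The conditional mean of the estimate is the average of $f$ over the product of the datasets. This average is unbiased and changes by $O(1/N)$ when one data point changes. Its variance is $O(1/N)$ by the Efron–Stein inequality. □

### 2.5 A Matching Lower Bound

For $r=d$, neither term of Theorem 2 can be improved for this method, whichever net is used.

**Theorem 3.** *Let the $X_i$ be iid uniform on $[0,1]^d$, $d\ge2$, and let $f(x)=\prod_j(1+x_j)$. For every scrambled $(t,m,d)$-net in base 2 with $2\le n\le N/2$,*

$$\mathbb E[(\hat\mu_n^{\rm I}-\hat\mu_N)^2]\ge c\,\big(n^{-3}(\log n)^{d-1}+\delta(n,N)\big),$$

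*where $c>0$ depends only on $d$ and $t$.*

*Proof.* Describe a node by its $d$ sorted lists of coordinate values, together with the matching which assembles the lists into points. At the root the lists are independent, and the matching is uniform and independent of them. A step in direction $j$ splits list $j$ at its middle, and splits every other list into uniformly random halves, independently. Given these halves, the matchings in the two children are independent and uniform. By induction:

- Given all lists at one level, the matchings at that level are independent and uniform.
- Along a fixed path $\omega$, the $d$ lists evolve independently.

In a list of length $K$, the expected $p$th entry has the form $\alpha+\beta p/(K+1)$, with $(\alpha,\beta)=(0,1)$ at the root. Taking a random half preserves $\alpha$ and $\beta$, since the $p$th retained entry has expected rank $p(K+1)/(K/2+1)$. A step $\ell$ in the list's own direction makes the changes

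$$\alpha\mapsto\alpha+\omega_\ell\,\frac{\beta K}{2(K+1)},\qquad\beta\mapsto\beta\,\frac{K/2+1}{K+1}.\tag{14}$$

Thus $\beta$ does not depend on $\omega$, and $\beta\ge2^{-\kappa_i(\ell)}$ for list $i$ at level $\ell$.

*The second term.* Put $g_\ell=E_\ell(f\circ\tau)$, which is the mean of $f$ over the node of level $\ell$. For a node $v$, let $c_v$ count the net points whose digits lead to it. If $v$ has level $\ell<M$, let $\xi_v$ be half the difference between the means of $f$ over its children $v1$ and $v0$. The function $g_{\ell+1}-g_\ell$ has integral zero and net average

$$n^{-1}\sum_v\xi_v(c_{v1}-c_{v0}).$$

Given the net and the lists of level $\ell$, the $\xi_v$ are independent.

Choose a coordinate $i$ other than the direction of step $\ell+1$, and condition also on the matching of all lists except list $i$. With $K=K_\ell$,

$$\xi_v=\frac1K\sum_{p=1}^Kb_p(1+x_{\pi(p)}).$$

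Here $x_1<\dots<x_K$ is list $i$ and $\pi$ is a uniform permutation. Half of the $b_p$ are at least $1$ and half are at most $-1$, so $\sum_p(b_p-\bar b)^2\ge K$. The conditional variance of $\xi_v$ is therefore

$$\frac{\sum_p(b_p-\bar b)^2\sum_p(x_p-\bar x)^2}{K^2(K-1)}\ge\frac1{K^2}\sum_p(x_p-\bar x)^2.$$

By Jensen's inequality,

$$\mathbb E\sum_p(x_p-\bar x)^2\ge\frac{\beta^2K(K-1)}{12(K+1)}\ge\frac{\beta^2K}{36}.$$

Put $J_\ell=\sum_v(c_{v1}-c_{v0})^2$, the sum being over level $\ell$. It follows from (4) that

$$\mathbb E\,V(f\circ\tau)\gtrsim\frac1{n^2}\sum_{\ell=0}^{M-1}\frac{h_\ell^2}{K_\ell}\,\mathbb EJ_\ell.\tag{15}$$

Let $I_\ell=\sum_vc_v^2$, so that $J_\ell=2I_{\ell+1}-I_\ell$. The net property gives $n\le I_\ell\le2^tn$ for $\ell\ge m-t$. For $m-t\le s\le M-t-1$,

$$2^t\sum_{\ell=s}^{s+t}J_\ell\ge\sum_{\ell=s}^{s+t}2^{\ell-s}J_\ell=2^{t+1}I_{s+t+1}-I_s\ge2^tn.$$

For $d\ge3$, use this in (15) with $s=M-t-1$. For $d=2$, every weight $h_\ell^2/K_\ell$ equals $1/N$, and the levels $m-t,\dots,M-1$ contain $\lceil(M-m)/(t+1)\rceil$ disjoint runs of length $t+1$. In both cases

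$$\mathbb E\,V(f\circ\tau)\gtrsim\delta(n,N).\tag{16}$$

*The first term.* Let $\bar g(u)=\mathbb E[f(\tau(u))]$. By convexity, $\mathbb E\,V(f\circ\tau)\ge V(\bar g)$. Independence of the lists gives $\bar g=\prod_j(1+\mathbb E[\tau(u)_j])$. By (14), $\mathbb E[\tau(u)_j]$ is an affine function of the digits of $u_j$. The coefficient of digit $p$ is at least $2^{1-p}/3$ for $p\le M/d$. Hence

$$\|D_k\bar g\|_2^2\ge9^{-d}4^{-|k|}\qquad\text{if }\max_jk_j\le M/d.\tag{17}$$

Roth's theorem [16] states that every $n$-point set in $[0,1)^d$ satisfies

$$\int_{[0,1]^d}\Big(\frac{\#\{i:U_i\in[0,y)\}}n-\prod_jy_j\Big)^2dy\ge c_d\,\frac{(\log n)^{d-1}}{n^2}.$$

Also $\|D_k\mathbf 1_{[0,y)}\|_2^2\lesssim2^{-|k|}$, since each one-dimensional factor is bounded by 1 and supported on an interval of length at most $2^{1-k_j}$. Taking expectations in Roth's inequality and using (2), we find

$$\sum_{|k|>m-t}\Gamma_k2^{-|k|}\ge c_0\,m^{d-1}/n\tag{18}$$

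for some $c_0>0$.

In (18), the terms with $|k|>m+A$ contribute $O((1+A)^{d-1}2^{-A}m^{d-1}/n)$. For $0<\gamma<1$, at most $d(\gamma m+|\nu-m|+1)^{d-1}$ vectors have $|k|=\nu$ and $\max_jk_j>(1-\gamma)m$. Such vectors contribute $O((\gamma m+1)^{d-1}/n)$ in total. Fix $A$ so that the first contribution is at most $c_0m^{d-1}/(4n)$. Fix $\gamma$ and $m_0$ so that the second satisfies the same bound for $m\ge m_0$.

Suppose $m\ge m_0$. If $(1-\gamma)m\le M/d$, then (17) applies to all the remaining terms, and

$$V(\bar g)\gtrsim n^{-1}\,2^{-m-A}\,m^{d-1}/n\gtrsim\varepsilon_d(n).$$

If $(1-\gamma)m>M/d$, then $\delta(n,N)\gtrsim n^{-3+2\gamma}\gtrsim\varepsilon_d(n)$, and (16) suffices.

Suppose $m<m_0$. If $M/d\ge m_0+A$, then (17) applies to every $|k|\le m+A$, and the same calculation gives $V(\bar g)\gtrsim\varepsilon_d(n)$. Otherwise $N$ is bounded, and (16) again suffices. □

## 3 Completing the Selection via Vector Balancing

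For $d\ge3$, the term $n^{-1}N^{-2/d}$ comes from the last levels of the tree, where the cuts are noisy. We can reduce it by taking only the first $L=M-m$ digits from the net and choosing the remaining digits jointly.

The tool is the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett [2], which has been used for kernel thinning in [6]. Given vectors $z_1,\dots,z_n$ in a Euclidean space, it produces in polynomial time random signs $\sigma_i$ for which $\sum_i\sigma_iz_i$ is subgaussian with parameter $\sqrt{40}\max_i\|z_i\|$. In particular, for every vector $g$,

$$\mathbb E\Big\langle g,\sum_i\sigma_iz_i\Big\rangle^2\le40\,\|g\|^2\max_i\|z_i\|^2.\tag{19}$$

This holds in a Hilbert space by working in the span of the $z_i$. We multiply all the signs by one independent fair sign, so that $\mathbb E\sigma_i=0$.

Let $H$ be the Sobolev space $H^d(\mathbb R^d)$, with reproducing kernel $\mathcal K$. Since $d>d/2+1$, Sobolev embedding gives $\|\mathcal K(x,\cdot)-\mathcal K(y,\cdot)\|_H\lesssim|x-y|$. Any $f\in C^d([0,1]^d)$ has an extension with $\|f\|_H\lesssim\|f\|_{C^d}$ [17, Chapter VI]. For a node $v$, let $\phi_v\in H$ be the mean of $\mathcal K(X,\cdot)$ over its points.

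Start path $\omega^i$ with the first $L$ interleaved digits of $U_i$. For $\ell=L,\dots,M-1$, let $v_i$ be the node of level $\ell$ on path $i$. Run the walk on

$$z_i=\tfrac12(\phi_{v_i1}-\phi_{v_i0}),\qquad i=1,\dots,n,$$

and set $\omega^i_{\ell+1}=(1+\sigma_i)/2$. This does not use $f$, and gives the estimate

$$\hat\mu_n^{\rm B}=\frac1n\sum_{i=1}^nf(\tau(\omega^i)).$$

Given the data, each path is uniform on $\{0,1\}^M$, so the conditional mean is again $\hat\mu_N$.

**Theorem 4.** *Under the assumptions of Theorem 2 with $r=d\ge3$,*

$$\mathbb E[(\hat\mu_n^{\rm B}-\hat\mu_N)^2]\lesssim\|f\|_{C^d}^2\Big(\frac{(\log n)^{d-1}}{n^3}+\frac1{n^2}\Big(\frac nN\Big)^{2/d}\Big).$$

*Proof.* Let $g_\ell=E_\ell(f\circ\tau)$. By the reproducing property,

$$g_{\ell+1}(\omega^i)-g_\ell(\omega^i)=\sigma_i\langle f,z_i\rangle_H.$$

The averages of these increments over $i$ are martingale differences in $\ell$. Since $\|z_i\|_H\lesssim w(\hat B_\ell(\omega^i))$, inequality (19) gives

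$$\mathbb E[(\hat\mu_n^{\rm B}-\hat\mu_N)^2]\lesssim\mathbb E\,V(g_L)+\frac1{n^2}\sum_{\ell=L}^{M-1}\mathbb E\max_iw(\hat B_\ell(\omega^i))^2.\tag{20}$$

Let $\bar f(B)$ be the $P$-average of $f$ over $B$. Rescaling $B$ to the unit cube shows that $\bar f$ is Lipschitz in the endpoints of $B$. Fix $\omega$. By Lemma 5(a), $g_L-\bar f(\hat B_L)$ is an average of $K_L=n$ terms of size $O(w(\hat B_L))$, all but at most $d$ of which are conditionally independent and centred. Since $E_L(f\circ T)=\bar f(B_L)$, estimates (9) and (10) imply

$$\mathbb E|g_L-E_L(f\circ T)|^2\lesssim h_L^2/n.$$

By (3), (4) and Theorem 1,

$$\mathbb E\,V(g_L)\lesssim\varepsilon_d(n)+h_L^2/n^2.$$

Each path $\omega^i$, taken on its own, is independent of the data, so (10) holds along it. We have $w(\hat B_\ell)\le w(B_\ell)+2|\hat B_\ell-B_\ell|$, and $\mathbb E\max_iY_i^2\le(\sum_i\mathbb EY_i^4)^{1/2}$ for any random variables $Y_i$. Therefore

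$$\mathbb E\max_iw(\hat B_\ell(\omega^i))^2\lesssim h_\ell^2\,(1+\sqrt n/K_\ell).$$

This is $O(h_\ell^2)$ for $\ell\le L'=L+\lfloor m/2\rfloor$. The boxes are nested, so the later levels contribute $O(mh_{L'}^2)=O(h_L^2)$ in total. The sum in (20) is thus $O(h_L^2)$, and $h_L^2=(n/N)^{2/d}$. □

Together with Theorem 2 for $d=2$, this gives a mean square selection error $o(n^{-2})$ in every dimension, provided $r=d$, $n\to\infty$ and $N/n\to\infty$. The table lists the exponent $\alpha$ for which each bound guarantees an MSE of $O(1/N)$ with $n=N^\alpha$, ignoring logarithms. The last two rows assume $r=d$, while the first two need no smoothness of $q$.

| Method | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| Hilbert curve [12, 18] | $1/2$ | $3/5$ | $2/3$ | $d/(d+2)$ |
| Kernel thinning [7] | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| Bisection, Theorem 2 | $1/3$ | $1/3$ | $1/2$ | $1-2/d$ |
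| With balancing, Theorem 4 | – | $1/3$ | $1/3$ | $(d-2)/(2d-2)$ |

## 4 MCMC Datasets

Theorem 1 does not involve the data. Independence was needed only to bound $\tau-T$, and it can be replaced by a condition on box counts. Suppose that, for some $\Lambda\ge1$ and every open or closed box $B\subseteq[0,1]^d$,

$$\big|\#\{i:X_i\in B\}-NP(B)\big|\le\sqrt{\Lambda NP(B)}+\Lambda.\tag{21}$$

This allows repeated points, such as those caused by Metropolis rejections.

**Theorem 5.** *Let $f,q\in C^r([0,1]^d)$ with $1\le r\le d$ and $q\ge q_{\min}>0$. For every dataset in the cube satisfying (21),*

$$\mathbb E[(\hat\mu_n^{\rm I}-\hat\mu_N)^2\mid\mathcal X]\lesssim\|f\|_{C^r}^2\times\begin{cases}\varepsilon_r(n)+\Lambda(\log N)^2/(nN),&d=2,\\ \varepsilon_r(n)+n^{-1}(\Lambda/N)^{2/d},&d\ge3.\end{cases}$$

*Suppose instead that $(X_i)$ is a Markov chain with invariant law $P$, that its transition operator has norm less than 1 on the mean-zero functions in $L^2(P)$, and that $X_1$ has a bounded density with respect to $P$. Then $\mathbb E[(\hat\mu_n^{\rm I}-\hat\mu_N)^2]$ satisfies the same bound with $\Lambda$ replaced by $\log N$. The constant then depends also on the operator norm and the initial density.*

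*Proof.* If $N<36\Lambda$, the first claim follows from $V(f\circ\tau)\lesssim1/n$. Otherwise let $L$ be the last level with $K_L\ge36\Lambda$, so that $h_L\lesssim(\Lambda/N)^{1/d}$.

Fix $\omega$ and put $x_\ell=NP(\hat B_\ell)$. The node of level $\ell$ lies in $\hat B_\ell$ and contains every data point in its interior. By (21),

$$|K_\ell-x_\ell|\le\sqrt{\Lambda x_\ell}+\Lambda.$$

For $\ell\le L$ this gives first $x_\ell\le2K_\ell+3\Lambda\le4K_\ell$, and then

$$|x_\ell-K_\ell|\le3\sqrt{\Lambda K_\ell}\le K_\ell/2.$$

These boxes therefore have positive volume, and step $\ell$ retains a mass fraction $\frac12+O(\sqrt{\Lambda/K_\ell})$. The errors have a bounded sum over $\ell\le L$, so Lemma 1 gives $w(\hat B_\ell)\lesssim h_\ell$. By Lemma 4,

$$|\tau-T|\le w(\hat B_L)+|\hat B_L-B_L|+w(B_L)\lesssim h_L+\sum_{\ell\le L}h_\ell\sqrt{\Lambda/K_\ell}.$$

This is $O((\Lambda/N)^{1/d})$ for $d\ge3$, and $O(\sqrt{\Lambda/N}\,\log N)$ for $d=2$. The first claim follows from (3) and Theorem 1.

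For the stationary chain, Bernstein's inequality [10, 15] gives

$$\Pr\big(|\#\{i:X_i\in B\}-NP(B)|\ge x\big)\le2\exp\Big(-\frac{cx^2}{NP(B)+x}\Big)$$

for every box $B$ and $x>0$, where $c>0$ depends only on the operator norm. There are at most $(N+1)^{2d}$ closed boxes in the cube with endpoints in $N^{-1}\mathbb Z$. By a union bound, they all satisfy (21) with $\Lambda=C\log N$, except on an event of probability at most $N^{-3}$.

Any box lies between two of these grid boxes, the inner one possibly empty, whose masses differ by $O(1/N)$. So (21) holds for all boxes after $C$ is increased. A bounded initial density multiplies the failure probability by at most a constant. The exceptional event contributes $O(N^{-3})=O(\varepsilon_r(n))$ to the error. □

For such a chain, $\hat\mu_N$ has MSE $O(1/N)$. When $r=d\in\{2,3\}$, the sample size (13) therefore still suffices, with the same power of the logarithm.

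## 5 Conclusions

For a positive $C^d$ density on a box and a $C^d$ integrand, recursive bisection of an iid dataset achieves the scrambled net rate $n^{-3}(\log n)^{d-1}$ until the finite size of the dataset takes over. Both terms of the bound are sharp for the method when $n\le N/2$, including their logarithms. In dimensions 2 and 3, about $N^{1/3}$ evaluations retain the accuracy of all $N$ samples, also for Markov chains with a spectral gap. For iid data in higher dimensions, vector balancing keeps the required exponent below $1/2$.

The constants depend on the dimension. Unbounded supports, densities which vanish, and discontinuous integrands are not covered, so the particular test problems of [18] lie outside our assumptions.

## Appendix

Put $\lambda=\max\{1,\max_j\|\partial_jq/q\|_\infty\}$.

**Lemma 1.** *Suppose a box of positive volume is cut repeatedly by axis-parallel hyperplanes, and one part of positive volume is kept each time. If the cuts in direction $j$ retain fractions $v_1,\dots,v_p$ of the current $P$-mass, then the $j$th side is multiplied by at most $e^\lambda v_1\cdots v_p$.*

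*Proof.* Consider one cut in direction $j$. After a translation and possibly a reflection, it reduces $[0,w]$ to $[0,w']$. The marginal density $\rho$ on this interval satisfies $|\rho'|\le\lambda\rho$, so $\rho(x)e^{-\lambda x}$ is nonincreasing. With $\psi(x)=e^{\lambda x}-1$, this implies

$$v=\frac{\int_0^{w'}\rho}{\int_0^w\rho}\ge\frac{\psi(w')}{\psi(w)}.$$

Multiply these inequalities, and use $\lambda x\le\psi(x)\le\lambda e^\lambda x$ on $[0,1]$. □

**Lemma 2.** *For the box $\prod_i[a_i,a_i+w_i]$, write the conditional median of coordinate $j$ as $a_j+w_j\theta_j(a,w)$. The function $\theta_j$ extends to the convex set $\{a_i,w_i\ge0,\ a_i+w_i\le1\}$, and there*

$$\theta_j=\tfrac12+w_j\eta_j,\qquad\|\theta_j\|_{C^r}+\|\eta_j\|_{C^{r-1}}\lesssim1.$$

*Proof.* Define $\theta_j$ as the root in $(0,1)$ of

$$G(\theta,a,w)=\int_{[0,1]^d}\big(\mathbf 1\{y_j\le\theta\}-\tfrac12\big)\,q(a_1+w_1y_1,\dots,a_d+w_dy_d)\,dy.$$

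The substitution $y_j=\theta y_j'$ in the first term shows that $G$ is bounded in $C^r$. Since $\partial_\theta G\ge q_{\min}$, implicit differentiation bounds $\theta_j$ in $C^r$. When $w_j=0$ the root is $\frac12$. We may therefore take $\eta_j$ to be the average of $\partial\theta_j/\partial w_j$ as the $j$th width runs from $0$ to $w_j$. □

**Lemma 3.** *Let $Z$ map digit sequences into a convex subset of $\mathbb R^\nu$ on which $\varphi$ is $C^{|S|}$, where $S\ne\emptyset$. Then*

$$\|\Delta_S(\varphi\circ Z)\|_\infty\le\nu^{|S|}\|\varphi\|_{C^{|S|}}\sum_\pi\prod_{A\in\pi}\|\Delta_AZ\|_\infty,$$

*where $\pi$ runs over the partitions of $S$.*

*Proof.* Fix the digits outside $S$, and let $\tilde Z$ be the multi-affine interpolant of $Z$ on $[0,1]^S$. It takes values in the same convex set. For $A\subseteq S$, the mixed derivative $\partial_A\tilde Z$ is a convex combination of values of $\Delta_AZ$. Now

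$$\Delta_S(\varphi\circ Z)=\int_{[0,1]^S}\partial_S(\varphi\circ\tilde Z),$$

and the ordinary chain rule gives the bound. □

In the last two lemmas, $\omega$ is fixed. Let $\frac12+y_\ell$ be the fraction of the $P$-mass of $\hat B_{\ell-1}$ which lies below the $\ell$th empirical cut.

**Lemma 4.** *If $\hat B_L$ has positive volume and $0\le s\le L\le M$, then*

$$|\hat B_L-B_L^{(s)}|\lesssim\sum_{\ell=s+1}^Lw(\hat B_{\ell-1})\,|y_\ell|.$$

*Proof.* In terms of endpoints, an exact median step in direction $j$ is

$$\Psi_\ell(B)=A_\ell B+R_j(B)e_\ell,\qquad R_j=w_j(\theta_j-\tfrac12).\tag{22}$$

The matrix $A_\ell$ replaces the discarded endpoint by the midpoint, and $e_\ell$ is the unit vector of that endpoint. Both depend only on $\ell$ and $\omega_\ell$, and $A_\ell$ does not increase the maximum norm. Lemma 2 gives $|\nabla R_j|\lesssim w_j$, so

$$|R_j(B)-R_j(B')|\lesssim\big(w(B)+w(B')\big)|B-B'|.\tag{23}$$

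By Lemma 1, after $p$ exact steps from any box the longest side is $O(h_p)$. Every composition $\Psi_L\circ\dots\circ\Psi_{\ell+1}$ thus has Lipschitz constant at most $\prod_{p\ge0}(1+Ch_p)\lesssim1$.

The empirical step is

$$\hat B_\ell=\Psi_\ell(\hat B_{\ell-1})+\zeta_\ell e_\ell,\qquad\zeta_\ell=w_j\big(Q(\tfrac12+y_\ell)-Q(\tfrac12)\big).\tag{24}$$

Here $w_j$ is the $j$th side of $\hat B_{\ell-1}$, and $Q$ is the quantile function of the $j$th coordinate in that box, rescaled to $[0,1]$. The corresponding density is bounded below and has a bounded derivative, so $|Q'|+|Q''|\lesssim1$. Hence

$$|B_L^{(\ell)}-B_L^{(\ell-1)}|\lesssim|\zeta_\ell|\lesssim w(\hat B_{\ell-1})|y_\ell|.$$

Sum over $\ell$, noting that $B_L^{(L)}=\hat B_L$. □

Call the data point which defines a cut its *pivot*. Let $\mathcal F_\ell$ be generated by the index sets of the nodes up to level $\ell$ on the path, and by the indices and values of the first $\ell$ pivots.

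**Lemma 5.** *Let the $X_i$ be iid with law $P$.*

*(a) Almost surely, the node of level $\ell$ contains at most $d$ of the first $\ell$ pivots. Given $\mathcal F_\ell$, its other points are iid with law $P(\cdot\mid\hat B_\ell)$.*

*(b) The estimates (9), (10) and (11) hold.*

*Proof.* Almost surely the data lie in the open cube and no two points share a coordinate value, so all the boxes have positive volume. A pivot belongs to the lower half of its cut. As long as it survives, it stays on the upper face of the current box in that direction. Each face contains at most one data point, which gives the bound $d$.

Conditioning on $\mathcal F_\ell$ restricts each non-pivot point separately to a region determined by the pivots. For the points of the current node, this region is $\hat B_\ell$ up to a null set. This proves (a).

Put $K=K_{\ell-1}$. If $K>2d$, condition on $\mathcal F_{\ell-1}$ and apply the probability integral transform to the non-pivot points. By (a), $\frac12+y_\ell$ lies between the order statistics of ranks $K/2-d$ and $K/2$ of $K-p$ iid uniform variables, for some $p\le d$. These are Beta variables with mean $\frac12+O(1/K)$ and fourth central moment $O(K^{-2})$. Consequently

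$$|\mathbb E[y_\ell\mid\mathcal F_{\ell-1}]|\lesssim K_\ell^{-1},\qquad\mathbb E[y_\ell^2\mid\mathcal F_{\ell-1}]\lesssim K_\ell^{-1},\qquad\mathbb E[y_\ell^4\mid\mathcal F_{\ell-1}]\lesssim K_\ell^{-2}.\tag{25}$$

For $K\le2d$ these bounds are trivial.

The retained mass fraction is $v_\ell=\frac12\pm y_\ell$, with a sign fixed by $\omega_\ell$. By (25),

$$\mathbb E[(2v_\ell)^4\mid\mathcal F_{\ell-1}]\le1+C/K_\ell.$$

Since $\sum_{\ell\le M}1/K_\ell\le2$, Lemma 1 gives (9). Lemma 4, together with (9) and (25), then gives

$$\|\hat B_L-B_L^{(s)}\|_{L^4}\lesssim\sum_{\ell=s+1}^Lh_\ell K_\ell^{-1/2}.\tag{26}$$

For $d\ge3$ the summands grow geometrically, and (10) follows.

For $d=2$ each summand equals $N^{-1/2}$, and we need cancellation. Put $Y_\ell=\hat B_\ell-B_\ell^{(s)}$. By (22) and (24),

$$Y_\ell=A_\ell Y_{\ell-1}+(\zeta_\ell+\rho_\ell)e_\ell,\qquad\rho_\ell=R_j(\hat B_{\ell-1})-R_j(B_{\ell-1}^{(s)}).$$

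Since $Y_s=0$, we have $Y_M=\sum_{\ell=s+1}^M(\zeta_\ell+\rho_\ell)b_\ell$ for deterministic vectors $b_\ell$ with $|b_\ell|\le1$.

By (9) and Lemma 1, the longest sides of both boxes in $\rho_\ell$ have $L^4$ norm $O(h_\ell)$. Hölder's inequality, (23) and (26) give

$$\|\rho_\ell\|_{L^2}\lesssim\ell\,h_\ell N^{-1/2}.$$

Taylor expansion of $Q$ in (24), with (9) and (25), gives

$$\|\mathbb E[\zeta_\ell\mid\mathcal F_{\ell-1}]\|_{L^2}\lesssim h_\ell/K_\ell=2^{\ell/2}/N.$$

Both bounds sum to $O(N^{-1/2})$ over $\ell\le M$. The remaining terms $\zeta_\ell-\mathbb E[\zeta_\ell\mid\mathcal F_{\ell-1}]$ are $M-s$ martingale differences, each with second moment $O(1/N)$. Their orthogonality proves (11). □
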